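\documentclass{article}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\tp}{^\top}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{cond}[theo]{Condition}
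\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{A Superlinearly Convergent Alternating Projection Method\\ for Arbitrary Closed Sets under Robinson's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a point of a closed set $\X\subseteq\R^n$ that satisfies smooth equations $c(x)=0$, when $\X$ is accessible only through its projection. We give a deterministic modification of alternating projections that learns tangent directions of $\X$ from the normals produced by its own projections. Suppose that Robinson's constraint qualification, stated with the Clarke tangent cone, holds at the feasible points near a given one. Then the method, started nearby, converges R-superlinearly in the number of projections. The set $\X$ need not be smooth, regular or semialgebraic, and no projective mapping is required. This conclusion is best possible for deterministic methods: even in the plane and under constraint nondegeneracy, no prescribed superlinear rate can be guaranteed. We also treat affine $c$ under a global form of Robinson's condition, with a fixed norm bound and a defect $\delta\le 1/32$. There the deterministic, dimension-independent complexity of reaching residual $\varepsilon$ is $\Theta\big(\log(1/\varepsilon)/\min\{\log(1/\delta),\log\log(1/\varepsilon)\}\big)$ projections, and our method attains it.
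\end{abstract}

\section{Introduction}

This paper is about the feasibility problem
\begin{equation}\label{Prob}
\text{find } x\in\K:=\X\cap\M,\qquad \M:=\{x\in\R^n: c(x)=0\},
\end{equation}
under the following standing assumption.

\begin{assumpt}\label{Ass}
\begin{enumerate}
\item $\X\subseteq\R^n$ is nonempty and closed, and for every $y\in\R^n$ we can compute some point of $\Pi_\X(y):=\arg\min_{x\in\X}\norm{x-y}$.
\item $c:\R^n\to\R^p$ is differentiable, and its Jacobian $J(x):=\nabla c(x)\tp\in\R^{p\times n}$ is locally Lipschitz continuous.
\end{enumerate}
\end{assumpt}

Problem \eqref{Prob} arises when feasibility has to be restored in constrained optimization. It also covers the intersection of two closed sets $\X_1$ and $\X_2$, through $\X=\X_1\times\X_2$ and $c(x_1,x_2)=x_1-x_2$.

Let $\N_\X$ be the limiting normal cone of $\X$, let $\T_\X$ be its Clarke tangent cone, and write $\lin(\T):=\T\cap(-\T)$. Three constraint qualifications at a point $x\in\K$ will concern us. From the weakest to the strongest, they are
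\begin{align}
&\text{transversality:} && \nabla c(x)\lambda\in\N_\X(x)\ \Longrightarrow\ \lambda=0, \label{Eq_T}\\
&\text{Robinson's condition:} && J(x)\,\T_\X(x)=\R^p, \label{Eq_R}\\
&\text{nondegeneracy:} && J(x)\lin(\T_\X(x))=\R^p. \label{Eq_N}
\end{align}
For example, $\X=\R^2_+$ and $c(x)=x_1-x_2$ satisfy \eqref{Eq_R} but not \eqref{Eq_N} at the origin.

The theory of \emph{linear} convergence needs no assumption on the sets themselves. Local linear convergence of alternating projections under transversality was proved for manifolds by Lewis and Malick \cite{LM}, and for one super-regular set by Lewis, Luke and Malick \cite{LLM}. Drusvyatskiy, Ioffe and Lewis \cite{DIL} then proved it for arbitrary closed sets. Variants that linearize $c$ are analyzed in \cite{DL}.

The \emph{superlinear} results that we know all use additional structure. Newton-type methods for a smooth manifold and an affine space were developed by Schost and Spaenlehauer \cite{SS}, and recently under intrinsic transversality by Zheng and Chen \cite{ZC}. Pang reuses the halfspaces generated by projections. He obtains multiple-term superlinear convergence for convex sets \cite{Pang1}. For super-regular sets he obtains arbitrarily fast linear rates, and superlinear rates in Newton-like special cases \cite{Pang2}. The methods of Gfrerer and Outrata \cite{GO} and of Charisopoulos and Davis \cite{CD} rely on semismoothness. Constrained Levenberg--Marquardt methods \cite{KYF} minimize a quadratic function over $\X$ at each step, which asks for more than a projection.

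Our starting point is the work of Xiao, Wang, Tang and Toh \cite{XWTT}. They ask for a superlinearly convergent alternating projection method for general nonconvex problems. Under \eqref{Eq_N}, they give a quadratically convergent one for every set that comes with a \emph{projective mapping}. This is a continuous field of symmetric positive semidefinite matrices $Q(x)$, $x\in\X$, such that
\begin{equation}\label{Eq_Q}
\operatorname{null}(Q(x))=\operatorname{span}(\N_\X(x))
\end{equation}
and $\dist(x+Q(x)d,\X)=O(\norm{d}^2)$ for $\norm d\le1$, locally uniformly in $x$. Their algorithm evaluates $Q$, so a formula for it must be found for each set; see also \cite{JLSS}. This leaves the general question open:
\begin{quote}
Is superlinear convergence possible for an arbitrary closed set that is known only through its projection? If so, what is the best rate?
\end{quote}

\subsection{Motivation}

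For a vector $u$, let $u_+$ be its componentwise positive part. Put
\[
E:=[\,I_p,\ -I_p\,]\in\R^{p\times 2p},\qquad a(x):=\begin{pmatrix}(-c(x))_+\\ (c(x))_+\end{pmatrix}\in\R^{2p}_+ .
\]
Then $Ea(x)=-c(x)$ and $\norm{a(x)}=\norm{c(x)}$. Hence every matrix $W\in\R^{n\times2p}$ with $J(x)W=E$ gives a Newton step $v=Wa(x)$ for the equations $c(x)=0$. Up to a regularization term, the step in \cite{XWTT} is the case $W=[G,-G]$ with $G=Q\nabla c\,(\nabla c\tp Q\nabla c)^{-1}$.

Robinson's condition at $x^*$ says that there is a matrix $W^*$ such that
\begin{equation}\label{Eq_Wstar}
J(x^*)W^*=E\quad\text{and every column of $W^*$ lies in }\T_\X(x^*).
\end{equation}
Steps along these columns leave $\X$ only by a lower-order amount near $x^*$. We do not know $W^*$. However, every projection of a nearby point outside $\X$ produces a unit normal $\nu$, and the inequality $(W^*)\tp\nu\le0$ holds up to a small error. So the projections supply approximate \emph{linear} inequalities for one fixed unknown matrix, however irregular $\X$ may be.

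Two difficulties remain. First, when a step $v$ from $x$ ends far from $\X$, the normal found by projecting $x+v$ need not expose the error. It can be orthogonal to $v$ if $\X$ is not regular. We locate a useful normal by bisection on the segment $[x,x+v]$. A bisection at every step would cost as much as the step gains, so we bisect only the worst step of a long cycle. Second, the errors in the inequalities may decay arbitrarily slowly, and we cannot rely on convergence of the learned matrices. We show instead that the contraction factors tend to zero in mean square, which suffices.

The matrix update is the relaxation step of Agmon \cite{Agmon} and Motzkin and Schoenberg \cite{MS}. Bounding contraction factors through a matrix potential is an idea from quasi-Newton theory \cite{BDM,RN}, and its interpretation as online learning appears in \cite{JJM}. Our lower bounds use resisting oracles and rotated chains in the manner of \cite{NY,CDHS}.

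\subsection{Contribution}

We propose Algorithm \ref{Alg}, which is deterministic and has no tuning parameters. It stores $O(np)$ numbers, and each of its trial steps needs one projection and the factorization of a $p\times p$ matrix. Let $x^{[k]}$ be its estimate after $k$ projections. We prove the following.

\begin{enumerate}
\item \emph{Superlinear convergence for every closed set} (Theorem \ref{Theo_main}). Suppose \eqref{Eq_R} holds at all points of $\K$ near $\bar x\in\K$. From every $x_0\in\X$ near $\bar x$, the method converges to some $x^*\in\K$, and
\[
\norm{x^{[k]}-x^*}^{1/k}\to0 .
\]
This covers transversal problems with a Clarke regular set, pairs of closed sets with transversal Clarke tangent cones, and the setting of \cite{XWTT} without access to $Q$ (Section \ref{Sec_verify}). In the last case the error is at most $k^{-(1/2-o(1))k}$ if $Q$ is H\"older continuous.

\item \emph{No better conclusion is possible} (Corollary \ref{Coro_slow}). For every deterministic projection method and every superlinear rate, there is a nondegenerate problem in the plane on which the method is no faster than that rate. In particular, quadratic convergence as in \cite{XWTT} does not extend to arbitrary closed sets in this model. Moreover, \eqref{Eq_R} cannot be replaced by \eqref{Eq_T} in item 1.

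\item \emph{Optimal complexity} (Theorem \ref{Theo_complexity}). For affine $c$, Condition \ref{Cond} is a global form of \eqref{Eq_R} with a norm bound $R$ and a defect $\delta$. For fixed $R\ge2$ and $0\le\delta\le1/32$, the least number of projections with which a deterministic method reaches residual $\varepsilon$ in all dimensions has order
\[
\frac{\log(1/\varepsilon)}{\min\{\log(1/\delta),\ \log\log(1/\varepsilon)\}}\qquad(\varepsilon\to0).
\]
Algorithm \ref{Alg} attains this order without knowing $R$ or $\delta$. For $\delta=0$ it is optimal within a factor $2+o(1)$.
\end{enumerate}

\subsection{Organization}

Section 2 fixes the notation. Section 3 states the algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $A^\dagger$ for the pseudo-inverse, and $\B(x;r)$ for the closed ball. The matrix $A^\dagger A$ is the orthogonal projector onto $\range(A\tp)=\range(A^\dagger)$, and $AA^\dagger=I$ when $A$ has full row rank.

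A \emph{unit proximal normal} to $\X$ at $z$ is a vector $\nu=(y-z)/\norm{y-z}$ with $y\notin\X$ and $z\in\Pi_\X(y)$. Expanding $\norm{y-z'}^2\ge\norm{y-z}^2$ gives
\begin{equation}\label{Eq_prox}
\inner{\nu,z'-z}\le\frac{\norm{z'-z}^2}{2\norm{y-z}}\qquad\text{for all }z'\in\X .
\end{equation}
We also use the elementary bounds
\begin{equation}\label{Eq_2v}
\norm{x+v-z}\le\norm v,\qquad \norm{z-x}\le2\norm v\qquad\text{for }x\in\X,\ z\in\Pi_\X(x+v).
\end{equation}

The following facts can be found in \cite[Chapter 6]{RW}. The limiting normal cone $\N_\X(x)$ consists of $0$ and the positive multiples of the limits of unit proximal normals at points tending to $x$. The mapping $\N_\X$ has a closed graph, and the normal cone of a product is the product of the normal cones. The Clarke tangent cone is the polar cone
\[
\T_\X(x)=\N_\X(x)^\circ=\{w:\inner{\nu,w}\le0\text{ for all }\nu\in\N_\X(x)\}.
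\]
If $\X$ is Clarke regular at $x$, then $\N_\X(x)$ is convex and $\T_\X(x)^\circ=\N_\X(x)$.

The set $J(x)\T_\X(x)$ is a convex cone, so it equals $\R^p$ exactly when its polar is $\{0\}$. Thus \eqref{Eq_R} is equivalent to
\begin{equation}\label{Eq_Rdual}
\nabla c(x)\lambda\in\T_\X(x)^\circ\ \Longrightarrow\ \lambda=0 .
\end{equation}
In particular, \eqref{Eq_R} implies \eqref{Eq_T}, and \eqref{Eq_T} implies that $J(x)$ has full row rank.

Given $x^*$ and $W^*$ as in \eqref{Eq_Wstar}, we define the modulus
\begin{equation}\label{Eq_omega}
\omega(r):=\sup\Big\{\norm{\big((W^*)\tp\nu\big)_+}:\ \nu\text{ is a unit proximal normal at a point of }\X\cap\B(x^*;r)\Big\},
\end{equation}
with $\sup\emptyset=0$. Any cluster point of unit proximal normals at points tending to $x^*$ lies in $\N_\X(x^*)$. It therefore has a nonpositive inner product with each column of $W^*$. Hence $\omega(r)\to0$ as $r\downarrow0$.

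\section{Convergence analysis}

Section \ref{Sec_alg} states the algorithm and bounds its cumulative error. Section \ref{Sec_local} proves local superlinear convergence, and Section \ref{Sec_verify} lists settings in which the hypothesis holds. Section \ref{Sec_global} gives a global estimate for affine constraints.

\subsection{The algorithm and its basic properties}\label{Sec_alg}

We measure infeasibility by the length of the Gauss--Newton step,
\[
d(x):=-J(x)^\dagger c(x),\qquad \mu(x):=\norm{d(x)} .
\]
A matrix $W\in\R^{n\times2p}$ is adapted to the point $x$ by
\[
V(x,W):=\big(I-J(x)^\dagger J(x)\big)W+J(x)^\dagger E .
\]
If $J(x)$ has full row rank, then $v=V(x,W)a(x)$ satisfies $J(x)v=-c(x)$. For $W=0$ we get $v=d(x)$, the step of alternating projections with $\M$ linearized.

The subroutine $\textsc{Bisect}(x,v,m)$ takes $x\in\X$, an integer $m\ge1$, and a vector $v$ for which $D:=\dist(x+v,\X)$ is known. Let
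\[
f(s):=\min\{\dist(x+sv,\X)^2,\ D^2\}.
\]
Starting from $[0,1]$, the subroutine halves the interval $m$ times. Each time it keeps a half on which the increment of $f$ is largest. This costs $m$ projections. Let $s$ be the left endpoint of the final interval, let $y=x+sv$, and let $z$ be the projection already computed for $y$ (with $z=x$ if $s=0$). The output is $\nu=(y-z)/\norm{y-z}$, or $\nu=0$ if $y=z$.

\begin{algorithm}[htbp]
\begin{algorithmic}[1]
\Require $x_0\in\X$. The method stops as soon as the current point $x$ satisfies $c(x)=0$.
\State Set $W_1=0\in\R^{n\times2p}$.
\For{$\ell=1,2,\ldots$}
\State Set $m_\ell=\lceil3\log_2(\ell+1)\rceil$.
\State Choose $x\in\Pi_\X\big(x_{\ell-1}+d(x_{\ell-1})\big)$. \Comment{safeguard step}
\For{$j=1,\ldots,m_\ell^2$} \Comment{trial steps}
\State Set $v=V(x,W_\ell)a(x)$, choose $z\in\Pi_\X(x+v)$, and set $e=\norm{x+v-z}/\norm{c(x)}$.
\State If $j=1$ or $e>e_\ell$, store $(\hat x_\ell,\hat v_\ell,e_\ell)=(x,v,e)$.
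\State If $\mu(z)<\mu(x)$, replace $x$ by $z$.
\EndFor
\State Set $\nu_\ell=\textsc{Bisect}(\hat x_\ell,\hat v_\ell,m_\ell)$, $V_\ell=V(\hat x_\ell,W_\ell)$ and $g_\ell=(V_\ell\tp\nu_\ell)_+$.
\State Set $W_{\ell+1}=V_\ell-\nu_\ell g_\ell\tp$ and $x_\ell=x$. \Comment{learning step}
\EndFor
\end{algorithmic}
\caption{Alternating projection with learned tangent directions.}
\label{Alg}
\end{algorithm}

We call one pass of the outer loop a \emph{cycle}. The first $L$ cycles contain $S_L$ trial steps and $N_L$ projections, where
\[
S_L:=\sum_{\ell=1}^L m_\ell^2,\qquad N_L:=\sum_{\ell=1}^L(m_\ell^2+m_\ell+1).
\]
Let $L(k):=\max\{L\ge0:N_L\le k\}$ and $x^{[k]}:=x_{L(k)}$. If the method stops, we let all later iterates equal its final, feasible point. The convergence estimates are trivial for those iterates, so the proofs only consider completed cycles. All results hold for every choice of the projections.

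The first lemma shows that bisection finds a normal that accounts for the error of a step.

\begin{lem}\label{Le_bisect}
The output $\nu$ of $\textsc{Bisect}(x,v,m)$ is zero or a unit proximal normal at a point of $\X\cap\B(x;2\norm v)$, and
\[
\dist(x+v,\X)^2\le4\inner{\nu,v}_+^2+2^{1-m}\norm v^2 .
\]
\end{lem}
\begin{proof}
The first claim follows from \eqref{Eq_2v}. For the second we may assume $D>0$. Let $[s,s+h]$ be the final interval, where $h=2^{-m}$. Since $f(1)-f(0)=D^2$, the selection rule gives $f(s+h)-f(s)\ge hD^2$. In particular $f(s)<D^2$, so $f(s)=\norm{y-z}^2$ and $\norm{y-z}\le D$. Therefore
\[
hD^2\le\norm{y+hv-z}^2-\norm{y-z}^2\le2hD\inner{\nu,v}_++h^2\norm v^2 .
\]
Divide by $h$ and use $2D\inner{\nu,v}_+\le\frac12D^2+2\inner{\nu,v}_+^2$.
\end{proof}

The next lemma compares the errors of the algorithm with those of an arbitrary fixed matrix.

\begin{lem}\label{Le_learn}
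Suppose that $\norm{J(x)^\dagger}\le\beta$ at every point $x$ from which a trial step has been taken so far, and put $B:=\sqrt{2p}\,\beta$.
\begin{enumerate}
\item Every such step in cycle $\ell$ satisfies $\norm v\le B\sqrt\ell\,\norm{c(x)}$.
\item For any $W^*\in\R^{n\times2p}$, let
\[
\zeta_\ell:=\norm{J(\hat x_\ell)^\dagger\big(E-J(\hat x_\ell)W^*\big)}_F,\qquad \delta_\ell:=\norm{\big((W^*)\tp\nu_\ell\big)_+}.
\]
If $L$ cycles have been completed, then
\begin{equation}\label{Eq_regret}
\sum_{\ell=1}^Le_\ell^2\le8\norm{W^*}_F^2+2B^2+\sum_{\ell=1}^L\big(8\zeta_\ell^2+16\delta_\ell^2\big).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
With $J=J(x)$, we have
\[
V(x,W)-W^*=(I-J^\dagger J)(W-W^*)+J^\dagger(E-JW^*).
\]
The two terms have orthogonal ranges, so
\begin{equation}\label{Eq_affine}
\norm{V(x,W)-W^*}_F^2\le\norm{W-W^*}_F^2+\norm{J^\dagger(E-JW^*)}_F^2 .
\end{equation}
Next, $g_\ell\ge0$ and $\inner{g_\ell,V_\ell\tp\nu_\ell}=\norm{g_\ell}^2$. Also, either $\norm{\nu_\ell}=1$ or $g_\ell=0$. Hence
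\begin{equation}\label{Eq_cut}
\begin{aligned}
\norm{W_{\ell+1}-W^*}_F^2&=\norm{V_\ell-W^*}_F^2-\norm{g_\ell}^2+2\inner{g_\ell,(W^*)\tp\nu_\ell}\\
&\le\norm{V_\ell-W^*}_F^2-\tfrac12\norm{g_\ell}^2+2\delta_\ell^2 .
\end{aligned}
\end{equation}

Taking $W^*=0$ in these inequalities gives $\norm{V(x,W_\ell)}_F^2\le\norm{W_\ell}_F^2+B^2$ and $\norm{W_{\ell+1}}_F\le\norm{V_\ell}_F$. By induction, $\norm{V(x,W_\ell)}_F^2\le B^2\ell$. This proves the first claim.

For a general $W^*$, summing \eqref{Eq_affine} and \eqref{Eq_cut} over the cycles gives
\[
\sum_{\ell=1}^L\norm{g_\ell}^2\le2\norm{W^*}_F^2+\sum_{\ell=1}^L\big(2\zeta_\ell^2+4\delta_\ell^2\big).
\]
Since $a(\hat x_\ell)\ge0$, we have $\inner{\nu_\ell,\hat v_\ell}\le\inner{g_\ell,a(\hat x_\ell)}\le\norm{g_\ell}\norm{c(\hat x_\ell)}$. Lemma \ref{Le_bisect} and the first claim now yield
\[
e_\ell^2\le4\norm{g_\ell}^2+2^{1-m_\ell}B^2\ell\le4\norm{g_\ell}^2+\frac{2B^2}{(\ell+1)^2}.
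\]
As $\sum_{\ell\ge1}(\ell+1)^{-2}<1$, inequality \eqref{Eq_regret} follows.
\end{proof}

We also record two properties of the cycle lengths.

\begin{lem}\label{Le_count}
For all $\theta_1,\ldots,\theta_L\ge0$,
\[
\prod_{\ell=1}^L\theta_\ell^{\,m_\ell^2}\le\Big(\frac8L\sum_{\ell=1}^L\theta_\ell^2\Big)^{S_L/2}.
\]
Moreover, $S_{L(k)}/k\to1$ and $\log L(k)/\log k\to1$ as $k\to\infty$.
\end{lem}
\begin{proof}
For $L/2\le\ell\le L$ we have $m_L\le m_\ell+3\le2m_\ell$. Hence $S_L\ge Lm_L^2/8$, and $m_\ell^2/S_L\le8/L$ for all $\ell\le L$. The first claim is now the arithmetic--geometric mean inequality for the numbers $\theta_\ell^2$ with weights $m_\ell^2/S_L$.

Since $m_\ell\to\infty$, we have $S_L/N_L\to1$. Also $L\le N_L=O(L\log^2L)$ and $N_{L+1}-N_L=O(\log^2L)$. These relations give both limits.
\end{proof}

\subsection{Local superlinear convergence}\label{Sec_local}

Fix $\bar x\in\K$ satisfying \eqref{Eq_T}. There are a ball $U=\B(\bar x;\bar r)$, positive constants $M_c$, $L_c$, $\beta$, and $q_0\in(0,1)$ with the following properties.
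\begin{enumerate}
\item[(U1)] On $U$, the Jacobian $J$ has full row rank and is $L_c$-Lipschitz, with $\norm J\le M_c$ and $\norm{J^\dagger}\le\beta$.
\item[(U2)] $\inner{\nu,u}\le q_0\norm u$ whenever $\nu$ is a unit proximal normal at a point of $\X\cap U$ and $u\in\range(\nabla c(x))$ for some $x\in U$.
\end{enumerate}
Property (U1) holds for small $\bar r$ by Assumption \ref{Ass}. If (U2) failed for all $\bar r$ and $q_0$, there would be such unit vectors $\nu_i,u_i$, attached to points tending to $\bar x$, with $\inner{\nu_i,u_i}\to1$. Since $\nabla c(\bar x)$ has full column rank, a common cluster point would be a unit vector in $\N_\X(\bar x)\cap\range(\nabla c(\bar x))$. This contradicts \eqref{Eq_T}.

We put $q:=(1+q_0)/2$ and $B:=\sqrt{2p}\,\beta$. Note that $\norm{c(x)}\le M_c\mu(x)$ on $U$, and that $BM_c\ge1$. The following lemma estimates a single step.

\begin{lem}\label{Le_step}
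Let $x\in\X$ and $v\in\R^n$ satisfy $J(x)v=-c(x)$ and $\B(x;2\norm v)\subseteq U$. Then every $z\in\Pi_\X(x+v)$ satisfies
\begin{equation}\label{Eq_step}
\mu(z)\le\dist(x+v,\X)+4\beta L_c\norm v^2 .
\end{equation}
If $v=d(x)$, then also $\dist(x+v,\X)\le q_0\mu(x)$.
\end{lem}
\begin{proof}
By \eqref{Eq_2v} and Taylor's formula,
\[
\norm{c(z)-J(x)(z-x-v)}\le2L_c\norm v^2,\qquad \norm{(J(x)-J(z))(z-x-v)}\le2L_c\norm v^2 .
\]
So $c(z)$ is within $4L_c\norm v^2$ of $J(z)(z-x-v)$. Applying $J(z)^\dagger$ gives \eqref{Eq_step}.

Now let $v=d(x)$. The function $D(s):=\dist(x+sv,\X)$ is Lipschitz and $D(0)=0$. Let $s\in(0,1)$ be a point of differentiability. If $D(s)=0$, then $D'(s)=0$. Otherwise take $z_s\in\Pi_\X(x+sv)\subseteq U$, with associated unit proximal normal $\nu_s$. The function $t\mapsto\norm{x+tv-z_s}$ majorizes $D$ and agrees with it at $s$. Hence $D'(s)=\inner{\nu_s,v}\le q_0\norm v$ by (U2). Integration over $[0,1]$ proves the claim.
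\end{proof}

Next we show that the safeguard steps force convergence, whatever matrices are learned.

\begin{prop}\label{Prop_local}
Suppose Assumption \ref{Ass} holds and $\bar x\in\K$ satisfies \eqref{Eq_T}. There are a neighborhood $\Omega$ of $\bar x$ and a constant $C_0$ such that the following holds for every $x_0\in\X\cap\Omega$. All points that Algorithm \ref{Alg} projects, and all their projections, lie in $U$. The iterates converge to a point $x^*\in\K$, and
\begin{equation}\label{Eq_local}
\mu(x_\ell)\le q\,\mu(x_{\ell-1}),\qquad \norm{x_{\ell-1}-x^*}\le C_0\,\ell\,\mu(x_{\ell-1})\qquad(\ell\ge1).
\end{equation}
Every trial step of cycle $\ell$ starts at a point with $\mu(x)\le q^\ell\mu(x_0)$. All projections computed in that cycle lie within $r_\ell:=2C_0\,\ell q^{\ell-1}\mu(x_0)$ of $x^*$.
\end{prop}
\begin{proof}
Put $s_\ell:=2BM_c\sqrt\ell\,(m_\ell^2+1)$, so that $s_\ell\le C_1\ell$ for some constant $C_1$. Since $\mu$ is continuous on $U$ and $\mu(\bar x)=0$, we can choose $\Omega$ so that its points satisfy
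\begin{equation}\label{Eq_Omega}
\mu(x_0)\le1,\qquad 4\beta L_c\,\mu(x_0)\le q-q_0,\qquad \norm{x_0-\bar x}+\mu(x_0)\sum_{\ell\ge1}s_\ell q^{\ell-1}\le\bar r .
\end{equation}
We prove by induction that $\mu(x_\ell)\le q\mu(x_{\ell-1})$, and that all points of cycle $\ell$ lie in the ball
\[
U_\ell:=\B\big(x_{\ell-1};\,s_\ell\,\mu(x_{\ell-1})\big).
\]

If this holds for the earlier cycles, then $U_\ell\subseteq U$ by \eqref{Eq_Omega}. Write $\Delta:=2BM_c\sqrt\ell\,\mu(x_{\ell-1})$, so that $U_\ell$ has radius $(m_\ell^2+1)\Delta$. The safeguard step moves by at most $2\mu(x_{\ell-1})\le\Delta$. By Lemma \ref{Le_step} and \eqref{Eq_Omega}, it ends at a point with $\mu\le q\mu(x_{\ell-1})$. The trial steps never increase $\mu$.

Suppose the $j$-th trial step starts at a point $x$ within $j\Delta$ of $x_{\ell-1}$. Then $x\in U$, and Lemma \ref{Le_learn}(1) gives $2\norm v\le\Delta$. By \eqref{Eq_2v}, the segment $[x,x+v]$ and all its projections lie within $(j+1)\Delta$ of $x_{\ell-1}$. This covers the next current point, and also the points of the bisection if this step is selected. The induction is complete.

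It follows that $\{x_\ell\}$ is a Cauchy sequence. Its limit $x^*$ lies in $\X\cap U$ and satisfies $\mu(x^*)=0$, so $x^*\in\K$. Moreover,
\[
\norm{x_{\ell-1}-x^*}\le\mu(x_{\ell-1})\sum_{i\ge0}C_1(\ell+i)q^i\le\frac{C_1\ell}{(1-q)^2}\,\mu(x_{\ell-1}).
\]
With $C_0:=C_1/(1-q)^2$, this gives \eqref{Eq_local} and $U_\ell\subseteq\B(x^*;r_\ell)$.
\end{proof}

We can now prove the main theorem.

\begin{theo}\label{Theo_main}
Suppose Assumption \ref{Ass} holds and $\bar x\in\K$ satisfies \eqref{Eq_T}. Let $x_0\in\X\cap\Omega$, and let $x^*\in\K$ be the limit of Algorithm \ref{Alg}. If Robinson's condition \eqref{Eq_R} holds at $x^*$, then
\begin{equation}\label{Eq_super}
\lim_{k\to\infty}\norm{x^{[k]}-x^*}^{1/k}=0 .
\end{equation}
If in addition the modulus \eqref{Eq_omega} satisfies $\omega(r)=O(|\log r|^{-1/2})$ as $r\downarrow0$ for some $W^*$ as in \eqref{Eq_Wstar}, then
\begin{equation}\label{Eq_rate}
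\norm{x^{[k]}-x^*}\le k^{-(1/2-o(1))k}.
\end{equation}
In particular, if \eqref{Eq_R} holds at all points of $\K$ near $\bar x$, then \eqref{Eq_super} holds for every $x_0\in\X$ close enough to $\bar x$.
\end{theo}
\begin{proof}
Consider a trial step of cycle $\ell$ from a point $x$. By the definition of $e_\ell$ and Lemma \ref{Le_learn}(1),
\[
\dist(x+v,\X)\le M_ce_\ell\,\mu(x),\qquad \norm v^2\le B^2M_c^2\,\ell\,\mu(x)^2 .
\]
Also $\mu(x)\le q^\ell$. Thus \eqref{Eq_step} gives $\mu(z)\le\theta_\ell\,\mu(x)$, where
\[
\theta_\ell:=M_ce_\ell+4\beta L_cB^2M_c^2\,\ell q^\ell .
\]
After the step, the current value of $\mu$ is $\min\{\mu(x),\mu(z)\}\le\theta_\ell\,\mu(x)$. Hence $\mu(x_\ell)\le\theta_\ell^{\,m_\ell^2}\mu(x_{\ell-1})$.

The sequence $\ell q^\ell$ is square summable. So Lemma \ref{Le_count}, \eqref{Eq_regret} and \eqref{Eq_local} give a constant $C_2$, independent of $x_0$, such that for every matrix $W^*$ and every $L\ge1$,
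\begin{equation}\label{Eq_master}
\norm{x_L-x^*}\le C_0(L+1)\,A_L^{S_L/2},\qquad
A_L:=\frac{C_2}{L}\Big(1+\norm{W^*}_F^2+\sum_{\ell=1}^L(\zeta_\ell^2+\delta_\ell^2)\Big).
\end{equation}

Now choose $W^*$ as in \eqref{Eq_Wstar}. Since $E=J(x^*)W^*$, Proposition \ref{Prop_local} yields
\[
\zeta_\ell\le\beta L_c\norm{W^*}_F\,r_\ell,\qquad \delta_\ell\le\omega(r_\ell).
\]
Therefore $\sum_\ell\zeta_\ell^2<\infty$ and $\delta_\ell\to0$, and so $A_L\to0$. Taking $L=L(k)$ and $k$-th roots in \eqref{Eq_master}, we obtain \eqref{Eq_super} from Lemma \ref{Le_count}.

If $\omega(r)=O(|\log r|^{-1/2})$, then $\delta_\ell^2=O(1/\ell)$, because $r_\ell$ decays geometrically. Hence $A_L=O(\log L/L)$, and Lemma \ref{Le_count} gives \eqref{Eq_rate}.

The last assertion holds because $\norm{x^*-x_0}\le C_0\mu(x_0)$, so that $x^*\to\bar x$ as $x_0\to\bar x$.
\end{proof}

\begin{rmk}
If $\omega(r)=O(r^\alpha)$ for some $\alpha>0$, the proof gives $\sum_\ell\theta_\ell^2<\infty$. Then the factor by which each individual trial step reduces $\mu$ tends to zero.

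If \eqref{Eq_R} is known only at $\bar x$, we can apply \eqref{Eq_master} with the matrix $W^*$ and the modulus $\omega$ that belong to $\bar x$. The whole run stays in a ball $\B(\bar x;\varrho)$ with $\varrho=O(\norm{x_0-\bar x})$. Therefore
\[
\limsup_{k\to\infty}\norm{x^{[k]}-x^*}^{1/k}=O\big(\varrho+\omega(\varrho)\big),
\]
and this factor tends to zero as $x_0\to\bar x$.
\end{rmk}

\subsection{Verifying the constraint qualification}\label{Sec_verify}

In the following three situations, a hypothesis at the single point $\bar x$ suffices.

\begin{coro}\label{Coro_cases}
Suppose Assumption \ref{Ass} holds, $\bar x\in\K$, and one of the following conditions is satisfied.
\begin{enumerate}
\item $\bar x$ is an isolated point of $\K$, and \eqref{Eq_R} holds at $\bar x$.
\item $\X$ is Clarke regular at all of its points near $\bar x$, and \eqref{Eq_T} holds at $\bar x$.
\item There exists a continuous field $Q$ of symmetric matrices on $\X$ satisfying \eqref{Eq_Q}, and \eqref{Eq_N} holds at $\bar x$.
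\end{enumerate}
Then \eqref{Eq_super} holds for every $x_0\in\X$ close enough to $\bar x$. In the third case, \eqref{Eq_rate} holds as well if $Q$ is H\"older continuous near $\bar x$.
\end{coro}
\begin{proof}
The first case is immediate from Theorem \ref{Theo_main}. In the second, \eqref{Eq_T} persists near $\bar x$ because $\N_\X$ has a closed graph. At Clarke regular points it coincides with \eqref{Eq_Rdual}.

In the third case, $\range(Q(x))=\N_\X(x)^\perp=\lin(\T_\X(x))$. So \eqref{Eq_N} says that $J(x)Q(x)$ has full row rank, and this persists near $\bar x$. Choose $G$ with $J(x^*)Q(x^*)G=E$. Then $W^*=Q(x^*)G$ satisfies \eqref{Eq_Wstar}. A unit proximal normal $\nu$ at $z$ satisfies $Q(z)\nu=0$, so
\[
(W^*)\tp\nu=G\tp\big(Q(x^*)-Q(z)\big)\nu .
\]
If $Q$ is H\"older continuous with exponent $\alpha$, it follows that $\omega(r)=O(r^\alpha)$.
\end{proof}

The third case contains the setting of the local convergence theorem of \cite{XWTT}. Here $Q$ is never evaluated, and its second-order tangency property is not needed. The next corollary treats two sets that are both given only by projections.

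\begin{coro}\label{Coro_two}
Let $\X_1,\X_2\subseteq\R^n$ be closed, and let $\bar x\in\X_1\cap\X_2$. Suppose that
\[
\T_{\X_1}(x)-\T_{\X_2}(x)=\R^n\qquad\text{for all }x\in\X_1\cap\X_2\text{ near }\bar x .
\]
Apply Algorithm \ref{Alg} to $\X=\X_1\times\X_2$ and $c(x',x'')=x'-x''$, starting in $\X$ close enough to $(\bar x,\bar x)$. Then both components converge to the same point of $\X_1\cap\X_2$, R-superlinearly in the number of projections onto $\X_1$ and $\X_2$.
\end{coro}
\begin{proof}
We have $\T_\X(x,x)=\T_{\X_1}(x)\times\T_{\X_2}(x)$, so the hypothesis is \eqref{Eq_R}. One projection onto $\X$ consists of one projection onto each set. Theorem \ref{Theo_main} applies.
\end{proof}

\subsection{A dimension-independent estimate}\label{Sec_global}

For affine constraints the analysis gives explicit constants, and no restriction on the starting point is needed. We use the following quantitative form of \eqref{Eq_Wstar}.

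\begin{cond}\label{Cond}
We have $c(x)=Jx-b$ with $JJ\tp=I_p$. There is a matrix $W^*$ with $JW^*=E$ and $\norm{W^*}_F\le R$ such that $\norm{((W^*)\tp\nu)_+}\le\delta$ for every unit proximal normal $\nu$ to $\X$.
\end{cond}

The condition implies $2p=\norm E_F^2\le R^2$. Thus $R$ bounds the number of equations, while $n$ is unrestricted.

\begin{theo}\label{Theo_global}
Suppose Assumption \ref{Ass} and Condition \ref{Cond} hold. Then for every $x_0\in\X$ and every $L\ge1$,
\[
\dist(x_L,\M)\le\Big(\frac{80R^2}{L}+128\,\delta^2\Big)^{S_L/2}\dist(x_0,\M).
\]
\end{theo}
\begin{proof}
Here $\mu(x)=\norm{c(x)}=\dist(x,\M)$, and $x+v\in\M$ for every safeguard or trial step $v$. Hence $\mu(z)\le\dist(x+v,\X)$ for $z\in\Pi_\X(x+v)$. So a safeguard step does not increase $\mu$, and a trial step of cycle $\ell$ multiplies it by at most $e_\ell$.

In Lemma \ref{Le_learn} we can take $\beta=1$. Then $B^2=2p\le R^2$, $\zeta_\ell=0$ and $\delta_\ell\le\delta$. Thus $\sum_{\ell\le L}e_\ell^2\le10R^2+16L\delta^2$, and Lemma \ref{Le_count} finishes the proof.
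\end{proof}

\section{Optimality of the convergence rate}

A \emph{deterministic projection method} receives $x_0\in\X$ and a complete description of $c$. It submits query points $z_1,z_2,\ldots$ to an oracle, which returns some point of $\Pi_\X(z_k)$ for each of them. Every query may be an arbitrary function of the input and the earlier answers. A point that the method outputs is counted as its next query. We measure accuracy by
\[
\res(z):=\dist(z,\X)+\dist(z,\M).
\]
Since $\res(z)\le2\dist(z,\K)$, lower bounds on the residual also bound the distance to $\K$ from below.

In this section points are written as $(y,t)$ with $t\in\R$. We always take $c(y,t)=t$ and $x_0=(0,1)$. By the triangle inequality,
\begin{equation}\label{Eq_res}
\res(z)\ge|\hat t\,|\qquad\text{for every }(\hat y,\hat t\,)\in\Pi_\X(z).
\end{equation}

\subsection{No superlinear rate holds for all closed sets}

\begin{prop}\label{Prop_plane}
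Let $1\ge\kappa_1\ge\kappa_2\ge\cdots>0$, and put $h_0=1$ and $h_k=\kappa_k^2h_{k-1}/8$. For every deterministic projection method there is a Lipschitz curve $\X\subseteq\R^2$ through $x_0$ with the following properties.
\begin{enumerate}
\item $\K$ is a single point $x^*$, and $\res(z_k)\ge h_k$ for all $k\ge1$.
\item Every unit proximal normal $(\nu_y,\nu_t)$ satisfies $|\nu_t|\le\kappa_1|\nu_y|$. In particular, \eqref{Eq_T} holds at $x^*$.
\item If $\kappa_k\to0$, then \eqref{Eq_N} holds at $x^*$.
\end{enumerate}
\end{prop}
\begin{proof}
We take $\X=\{(\gamma(|u|),u):u\in\R\}$, where $\gamma=0$ on $[1,\infty)$ and the rest of $\gamma$ is built during the run. When the query $z_k=(y,t)$ arrives, $\gamma$ is known on $[h_{k-1},\infty)$. Choose $s\in\{-1,1\}$ with $s(\gamma(h_{k-1})-y)\ge0$, and set
\[
\gamma(u):=\gamma(h_{k-1})+s\kappa_k(h_{k-1}-u),\qquad h_k\le u\le h_{k-1}.
\]
At the end we define $\gamma(0)$ by continuity. Whatever signs are chosen later, $\gamma$ is $\kappa_k$-Lipschitz on $[0,h_{k-1}]$.

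We claim that no point of $\X$ with $|u|\le h_k$ is nearest to $z_k$. Write $h=h_k$ and $\kappa=\kappa_k$. By symmetry we may assume $t\ge0$. Put
\[
\sigma:=|\gamma(h)-y|\ge\kappa(h_{k-1}-h)\ge7\kappa h .
\]
For $|u|\le h$ we have $|\gamma(|u|)-y|\ge\sigma-\kappa h$, whereas $|\gamma(3h)-y|=\sigma-2\kappa h$. Also $(3h-t)^2-(u-t)^2\le9h^2$. So the squared distance from $z_k$ to the point with parameter $u$ exceeds the squared distance to the point with parameter $3h$ by at least
\[
\kappa h(2\sigma-3\kappa h)-9h^2\ge\kappa^2h(2h_{k-1}-5h)-9h^2\ge11h^2-9h^2>0 .
\]
This proves the claim. The oracle can therefore answer $z_k$ from the part of $\X$ already built. The first assertion follows from \eqref{Eq_res}, with $x^*=(\gamma(0),0)$.

Let $\nu$ be a unit proximal normal at the point with parameter $u$, and suppose that $\gamma(|\cdot|)$ is $\kappa$-Lipschitz near $u$. Applying \eqref{Eq_prox} to the points with parameters $u\pm\tau$ and letting $\tau\downarrow0$ gives $|\nu_t|\le\kappa|\nu_y|$. We can take $\kappa=\kappa_1$ everywhere, which proves the second assertion. We can take $\kappa=\kappa_k$ when $|u|<h_{k-1}$. If $\kappa_k\to0$, then $\N_\X(x^*)\subseteq\R\times\{0\}$, and so $(0,1)\in\lin(\T_\X(x^*))$.
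\end{proof}

\begin{coro}\label{Coro_slow}
Fix a deterministic projection method.
\begin{enumerate}
\item Let $\varepsilon_k>0$ satisfy $\varepsilon_k^{1/k}\to0$. There is a problem in $\R^2$ whose only solution satisfies \eqref{Eq_N} and on which $\res(z_k)\ge\varepsilon_k$ for all large $k$.
\item There is a problem in $\R^2$ whose only solution satisfies \eqref{Eq_T} and on which $\res(z_k)\ge8^{-k}$ for all $k$.
\end{enumerate}
\end{coro}
\begin{proof}
For the first claim, take $\kappa_k^2=\min\{1,\,8\sup_{j\ge k}\varepsilon_j^{1/j}\}$. Then $\kappa_k\downarrow0$, and $h_k\ge(\kappa_k^2/8)^k\ge\varepsilon_k$ for large $k$. For the second, take $\kappa_k=1$.
\end{proof}

\subsection{The dimension-independent complexity}

The next construction shows that a rate of the form $k^{-\Theta(k)}$ is the best possible even when $\delta=0$. The set is a finite union of polyhedra, and it is invariant under translation along a direction $w$. A method that knew $w$ would finish in one step. We arrange that each projection uncovers only one component of $w$.

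Fix $N\ge1$ and orthonormal vectors $u_1,\ldots,u_N\in\R^m$. Put $\alpha=N^{-1/2}$, $\rho=1/(8N)$ and $b_j=\alpha\rho^{j-1}$, and define
\begin{equation}\label{Eq_hard}
\X_k:=\big\{(y,t)\in\R^m\times\R:\ |\inner{u_j,y}-\alpha t|\ge b_j\ \text{ for }j=1,\ldots,k\big\},\qquad \X:=\X_N .
\end{equation}
Then $x_0\in\X$. The vector $w=(\alpha\sum_ju_j,\,1)$ satisfies $\norm w^2=2$ and $\X+\R w=\X$. By \eqref{Eq_prox}, every unit proximal normal is orthogonal to $w$. Hence Condition \ref{Cond} holds with $W^*=[w,-w]$, $R=2$ and $\delta=0$.

\begin{lem}\label{Le_chain}
Let $1\le k\le N$, and let $z=(y,\tau)$ satisfy $|\inner{u_j,y}|\le\alpha\rho^N/2$ for all $j\ge k$. Then $\Pi_\X(z)=\Pi_{\X_k}(z)$ and $\res(z)\ge\rho^k$.
\end{lem}
\begin{proof}
Write $\eta_j=\inner{u_j,y}$, and let $(\hat y,\hat t\,)\in\Pi_{\X_k}(z)$. Minimizing first over the $y$-component shows that $\hat y-y\in\operatorname{span}\{u_1,\ldots,u_k\}$, and that $\hat t$ minimizes
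\[
\varphi(t):=(t-\tau)^2+\sum_{j=1}^k\psi_j(\eta_j-\alpha t),\qquad \psi_j(s):=(b_j-|s|)_+^2 .
\]
Each $\psi_j$ is the squared distance to a closed subset of $\R$. Comparing with a point of that subset nearest to $s$ gives
\[
\psi_j(s+r)+\psi_j(s-r)-2\psi_j(s)\le2r^2\qquad\text{for all }s,r\in\R .
\]

Let $s=\eta_k-\alpha\hat t$, and suppose that $|s|<\alpha^2b_k/4$. Put $h=\alpha b_k/2$. Then $|s|<\alpha h$ and $|s|+\alpha h\le b_k$, so
\[
\psi_k(s+\alpha h)+\psi_k(s-\alpha h)-2\psi_k(s)=2\alpha^2h^2-4b_k(\alpha h-|s|).
\]
Since $k\alpha^2\le1$, we obtain
\[
\varphi(\hat t+h)+\varphi(\hat t-h)-2\varphi(\hat t\,)\le4h^2-4b_k(\alpha h-|s|)=b_k\big(4|s|-\alpha^2b_k\big)<0 .
\]
This contradicts the minimality of $\hat t$.

Thus $|\eta_k-\alpha\hat t\,|\ge\alpha^2b_k/4=2\alpha\rho^k$, and so $|\hat t\,|\ge\frac32\rho^k$. For $j>k$ it follows that
\[
|\inner{u_j,\hat y}-\alpha\hat t\,|=|\eta_j-\alpha\hat t\,|\ge\alpha\rho^k\ge b_j .
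\]
Hence every point of $\Pi_{\X_k}(z)$ lies in $\X$. As $\X\subseteq\X_k$, the two projections coincide. The bound on the residual follows from \eqref{Eq_res}.
\end{proof}

\begin{prop}\label{Prop_high}
For every $N\ge1$ and every deterministic projection method, there is a set $\X\subseteq\R^{2N+1}$ of the form \eqref{Eq_hard} on which $\res(z_k)\ge(8N)^{-k}$ for $k=1,\ldots,N$.
\end{prop}
\begin{proof}
Take $m=2N$. When the query $z_k=(y_k,\tau_k)$ arrives, choose a unit vector $u_k$ orthogonal to the $2k-1$ vectors $y_1,\ldots,y_k,u_1,\ldots,u_{k-1}$. Answer with a point of $\Pi_{\X_k}(z_k)$. At the end, $\inner{u_j,y_k}=0$ whenever $j\ge k$. Lemma \ref{Le_chain} shows that all answers are valid for $\X$, and it gives the bound.
\end{proof}

\begin{rmk}
The same bound holds with high probability for randomized methods whose queries have norm at most a prescribed $\varrho$, provided $m$ is large in terms of $N$ and $\varrho$. To see this, draw the orthonormal vectors uniformly at random, and let the oracle return the lexicographically smallest nearest point. Consider the run in which the $k$-th query is answered from $\X_k$. There $y_k$ depends only on $u_1,\ldots,u_{k-1}$ and on the random choices of the method. Hence $\mathbb E\inner{u_j,y_k}^2\le\varrho^2/(m-N)$ for $j\ge k$. By Markov's inequality, the hypothesis of Lemma \ref{Le_chain} holds for all $k\le N$ with probability tending to one as $m\to\infty$. On that event, the run coincides with the true run on $\X$.
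\end{rmk}

Consider all problems, in all dimensions, that satisfy Condition \ref{Cond} and $\dist(x_0,\M)\le1$. Let $\Comp(\varepsilon,R,\delta)$ be the least number of projections with which some deterministic projection method outputs a point of residual at most $\varepsilon$ on each of them, for every valid oracle. We use the convention $\log(1/0)=+\infty$.

\begin{theo}\label{Theo_complexity}
Fix $R\ge2$, and write $\Lambda=\log(1/\varepsilon)$. There is $\varepsilon_0>0$, depending only on $R$, such that for all $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le1/32$,
\[
\frac14\cdot\frac{\Lambda}{\min\{\log(1/\delta),\log\Lambda\}}\le\Comp(\varepsilon,R,\delta)\le9\cdot\frac{\Lambda}{\min\{\log(1/\delta),\log\Lambda\}} .
\]
Moreover, as $\varepsilon\to0$,
\[
(1-o(1))\frac{\Lambda}{\log\Lambda}\le\Comp(\varepsilon,R,0)\le(2+o(1))\frac{\Lambda}{\log\Lambda}.
\]
Algorithm \ref{Alg} achieves both upper bounds.
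\end{theo}
\begin{proof}
Put $\eta=\max\{\delta,1/\Lambda\}$, so that $\log(1/\eta)=\min\{\log(1/\delta),\log\Lambda\}$. Throughout, $\Lambda$ is large in terms of $R$ only.

\emph{Lower bounds.} Let $N=\Comp(\varepsilon,R,\delta)+1$, so that the output of an optimal method is among $z_1,\ldots,z_N$. The sets \eqref{Eq_hard} satisfy Condition \ref{Cond} for every $\delta\ge0$. Proposition \ref{Prop_high} therefore gives $N\log(8N)\ge\Lambda$, and so $N\ge(1-o(1))\Lambda/\log\Lambda$.

If $\delta>0$, apply Proposition \ref{Prop_plane} with $\kappa_k=\delta$. Its curve satisfies Condition \ref{Cond}, with the columns of $W^*$ equal to $\pm(0,1)$. Hence
\[
N\ge\frac{\Lambda}{\log(8/\delta^2)}\ge\frac{\Lambda}{3\log(1/\delta)} .
\]
Together, the two estimates give $N\ge\Lambda/(3\log(1/\eta))$. Since $\Lambda/\log(1/\eta)\ge\Lambda/\log\Lambda\to\infty$, both lower bounds follow.

\emph{Upper bounds.} Let $L$ be the least integer with $S_L\ge8\Lambda/\log(1/\eta)$. This threshold is at least $8\Lambda/\log\Lambda$, and $S_L=O(L\log^2L)$. Hence $L\ge\sqrt\Lambda$, and so $80R^2/L\le\frac12\Lambda^{-1/4}$. Also $128\delta^2\le\frac12\delta^{1/4}$ for $\delta\le1/32$. Theorem \ref{Theo_global} gives
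\[
\res(x_L)=\dist(x_L,\M)\le\eta^{S_L/8}\le\varepsilon .
\]
The number of projections is $N_L=(1+o(1))S_{L-1}\le9\Lambda/\log(1/\eta)$.

For $\delta=0$, Theorem \ref{Theo_global} and Lemma \ref{Le_count} give $\res(x^{[k]})\le k^{-(1/2-o(1))k}$, uniformly over the class. This is at most $\varepsilon$ for some $k=(2+o(1))\Lambda/\log\Lambda$.
\end{proof}

\section{Conclusion}

Local superlinear convergence for problem \eqref{Prob} requires no structure of the closed set $\X$ beyond Robinson's condition at the nearby solutions. It also requires no information about $\X$ beyond its projections, because suitable tangent directions can be learned during the run. For deterministic methods, no specific superlinear rate holds over this class, and transversality alone is not enough. For affine constraints under Condition \ref{Cond}, with fixed $R\ge2$ and $\delta\le1/32$, the method has optimal deterministic dimension-independent complexity up to a constant factor.

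Our results are theoretical, and the cycle lengths were chosen for the analysis rather than for practical speed. We leave two questions open. The first is the exact leading constant of $\Comp(\varepsilon,R,0)$. The second is whether, in a fixed dimension, projections alone can achieve an order of convergence above one whenever \eqref{Eq_N} holds and a Lipschitz projective mapping exists.

\end{document}
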